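\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\centerline{{\bf An explicit construction of transport plans continuous in a parameter}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
Bogachev and Popova proved that if the marginals and the cost function of a Kantorovich
problem are continuous in a parameter, then so is the optimal cost, and approximately optimal
plans can be selected continuously. We derive both assertions from one formula, which
replaces a given plan by a finite mixture of product measures with constant weights.
The argument needs no gluing lemma, duality, compactness of sets of measures, or selection
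theorem. It works for all completely regular spaces and, in the case of selections,
for all paracompact spaces of parameters.

\section{Introduction}

Given Radon probability measures $\mu$ and $\nu$ on completely regular spaces $X$ and~$Y$,
denote by $\Pi(\mu,\nu)$ the set of transport plans, that is, of Radon probability measures on
$X\times Y$ whose marginals are $\mu$ and~$\nu$. The Kantorovich problem with a Borel cost function
$h\ge 0$ asks for the quantity
$$
K_h(\mu,\nu)=\inf\biggl\{\int h\, d\sigma\colon \sigma\in\Pi(\mu,\nu)\biggr\}.
$$
A plan is optimal if it attains this infimum, and $\varepsilon$-optimal if its cost exceeds the
infimum by at most~$\varepsilon$. For background, see \cite{BK} and~\cite{V2}.

Let the data $(\mu_t,\nu_t,h_t)$ vary continuously with a parameter~$t$, subject to a uniform
integrability condition. The principal result of Bogachev and Popova \cite{BP} has two parts.
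First, the optimal cost is continuous along sequences with uniformly tight marginals
\cite[Theorem~3.4]{BP}. Second, if the parameter space is metric and $X$ and $Y$ are complete metric
spaces, then $\varepsilon$-optimal plans can be chosen continuous in~$t$, and optimal plans are
continuous when they are unique \cite[Theorem~3.7]{BP}. Their proof starts from a bound, obtained by
gluing, on the Hausdorff distance between two sets of plans. Continuity of the cost is deduced with
the aid of Prohorov's theorem, Kantorovich duality, and an extension of the cost function that is
Lipschitz for suitable pseudometrics. A second approximation argument then verifies the hypotheses of
Michael's selection theorem. The journal version is \cite{BP24}. Popova \cite{Pop} applied the
result to approximate Monge mappings.

Continuity of $\Pi(\mu,\nu)$ with respect to the marginals was established earlier in \cite{Ber}
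and~\cite{SZ}. The shortest proof we know, due to Ghossoub and Saunders \cite{GS}, concerns Polish spaces.
It combines Prohorov's theorem, the coupling formula for the Prohorov metric and the gluing lemma,
and gives continuity of the optimal cost for a fixed bounded continuous cost function through Berge's
maximum theorem. It does not produce continuous selections. Gluing also underlies the ``shadow'' of a plan
in~\cite{EN}. For stability via cyclical monotonicity, see \cite[Chapter~5]{V2}.

Here we write the required plans down directly. The results are as follows.

1. Near any value of the parameter, every plan can be replaced, at a small extra cost, by a
continuous family of plans (Proposition~\ref{key}). This is the only substantial step.

2. Continuity of the cost and continuous selection of $\varepsilon$-optimal plans follow in a few
lines (Theorem~\ref{main}). Metrizability, completeness and uniform tightness are not needed.

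3. The version for cost functions converging uniformly on compact sets (Theorem~\ref{seq}) and
continuity of unique optimal plans (Corollary~\ref{uniq}) are consequences. Thus both theorems quoted
above are recovered in full.

The Hausdorff estimate \cite[Theorem~3.1]{BP} plays no role in these arguments. For completeness we prove
it at the end by a similar formula (Theorem~\ref{haus}). Its original proof is already short once the gluing
lemma is granted, so our claim of simplification concerns items 1--3.

The ingredients of the construction are known. Replacing a plan by a mixture of products over small cells is
the block approximation of~\cite{CDPS}. Scaling a plan down and restoring its marginals by a product
measure is used in the rounding procedure of~\cite{AWR}. Patching local choices by a partition of unity
is the elementary first step in Michael's paper~\cite{Mi}. Partitions of unity in the parameter and cells on
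which the cost oscillates little also appear in \cite{Pop}, where the selection theorem of \cite{BP} is
taken as an input. Our observation is that, with continuous cutoff functions in place of cells and with a little mass held in
reserve, one matrix of weights serves all nearby marginals.

\section{Notation and terminology}

The spaces $X$, $Y$, $X_i$ are completely regular and Hausdorff. The set $\mathcal{P}_r(X)$ of Radon
probability measures on $X$ carries the weak topology, the weakest one in which the integrals of all bounded
continuous functions are continuous. We write $\mu(f)$ for $\int f\,d\mu$ and $f\cdot\mu$ for the
measure with density $f$ with respect to~$\mu$. A family of measures is uniformly tight if for each
$\varepsilon>0$ a single compact set has complement of measure less than $\varepsilon$ for all its members.
The sets $\Pi(\mu_1,\ldots,\mu_n)$ are defined as for two marginals. Admitting Borel plans that are not Radon
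would not change the optimal costs below: such a plan is tight, so it agrees with a Radon plan on Baire sets
(see \cite[Section~7.3]{B07}), and all our cost functions are Baire measurable.

We use two standard facts (see \cite[Sections 7.6, 8.4, 8.6]{B07}).

(A) The product of two Radon probability measures has a unique Radon extension $\mu\otimes\nu$, which is jointly
continuous in $(\mu,\nu)$. The continuity is also verified in Remark~\ref{prod}.

(B) For Radon marginals the set $\Pi(\mu_1,\ldots,\mu_n)$ is compact, being closed and uniformly tight.
Hence optimal plans exist for continuous nonnegative cost functions.
This fact is needed only in Corollary~\ref{uniq} and Theorem~\ref{haus}.

For triples $(\mu_t,\nu_t,h_t)$, $t\in T$, with $\mu_t\in\mathcal{P}_r(X)$, $\nu_t\in\mathcal{P}_r(Y)$
and Borel functions $h_t\colon X\times Y\to[0,+\infty)$, we put
$$
\Pi_t=\Pi(\mu_t,\nu_t),\qquad K(t)=K_{h_t}(\mu_t,\nu_t).
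$$
The integrability condition of \cite{BP} requires nonnegative Borel functions $a_t\in L^1(\mu_t)$ and
$b_t\in L^1(\nu_t)$ with
\begin{equation}\label{ui}
h_t(x,y)\le a_t(x)+b_t(y),\quad
\lim_{R\to\infty}\sup_t\bigl[\mu_t(a_tI_{\{a_t\ge R\}})+\nu_t(b_tI_{\{b_t\ge R\}})\bigr]=0.
\end{equation}
Since $(h_t-R)^+\le (a_t-R/2)^+ +(b_t-R/2)^+$, it implies that
\begin{equation}\label{tail}
\omega(R):=\sup_t\sup_{\pi\in\Pi_t}\pi\bigl((h_t-R)^+\bigr)\to 0\quad\hbox{as } R\to\infty.
\end{equation}
In particular, $K(t)$ is finite. We call the family {\it admissible} if $T$ is a topological space,
the mappings $t\mapsto\mu_t$, $t\mapsto\nu_t$ and $(t,x,y)\mapsto h_t(x,y)$ are continuous,
and (\ref{ui}) holds.

\section{Main results}

Everything concerning the parameter rests on the following local statement.

\begin{proposition}\label{key}
Let the family $(\mu_t,\nu_t,h_t)$ be admissible and let $\varepsilon>0$. Every point $w\in T$ has an open
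neighborhood $V$ with the following property: for each $s\in V$ and each $\sigma\in\Pi_s$ there is a
continuous mapping $t\mapsto\sigma_t\in\Pi_t$ on $V$ such that
$$
\sigma_t(h_t)\le\sigma(h_s)+\varepsilon\quad\forall\, t\in V.
$$
\end{proposition}
\begin{proof}
By (\ref{tail}) it suffices to treat $\min(h_t,R)$ for large~$R$. After rescaling we may assume
that $0\le h_t\le 1$ and $\varepsilon<1$. Put $\delta=\varepsilon/4$.

{\it Step 1: cutoff functions.}
Take compact sets $A\subset X$ and $B\subset Y$ with $\mu_w(A)>1-\delta$ and $\nu_w(B)>1-\delta$.
Cover $\{w\}\times A\times B$ by finitely many open boxes $V_k\times U_k\times W_k$, where $w\in V_k$,
on each of which the oscillation of $h$ is at most~$\delta$. For $x\in A$ and $y\in B$ set
$$
V=\bigcap_k V_k,\qquad U(x)=\bigcap_{k\colon x\in U_k}U_k,\qquad W(y)=\bigcap_{k\colon y\in W_k}W_k .
$$
Then $V\times U(x)\times W(y)$ lies in any of the boxes containing $(w,x,y)$.

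For each $x\in A$ choose a continuous function $u_x\ge0$ vanishing outside $U(x)$ with $u_x(x)>1$.
Finitely many sets $\{u_{x_i}>1\}$ cover~$A$. Put $f_i=u_{x_i}/\max(1,\sum_l u_{x_l})$, so that
$\sum_i f_i\le1$ with equality on~$A$. Construct functions $g_j$ on $Y$ in the same way, and discard
those $f_i$ and $g_j$ for which $\mu_w(f_i)=0$ or $\nu_w(g_j)=0$. The indices $i,j$ are positive integers.
By the choice of the boxes there are numbers $c_{ij}\ge0$ such that
\begin{equation}\label{osc}
c_{ij}\le h_t(x,y)\le c_{ij}+\delta\quad\hbox{whenever } t\in V \hbox{ and } f_i(x)g_j(y)>0.
\end{equation}
The finitely many strict inequalities
\begin{equation}\label{open}
\begin{aligned}
\mu_t(f_i)&>(1-\delta)\mu_s(f_i),&\qquad \textstyle\sum_i\mu_s(f_i)&>1-\delta,\\
\nu_t(g_j)&>(1-\delta)\nu_s(g_j),&\qquad \textstyle\sum_j\nu_s(g_j)&>1-\delta
\end{aligned}
\end{equation}
hold for $s=t=w$. We shrink $V$ so that they hold for all $s,t\in V$.

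{\it Step 2: the plans.}
Given $s\in V$ and $\sigma\in\Pi_s$, define weights, independent of~$t$, by
$$
p_{ij}=(1-\delta)\int f_i(x)g_j(y)\,\sigma(dx\,dy),\qquad r=1-\sum_{i,j}p_{ij}.
$$
The functions $f=\sum_i f_i$ and $g=\sum_j g_j$ satisfy $f(x)+g(y)-1\le f(x)g(y)\le1$. Hence
$1-2\delta\le\sigma(fg)\le1$ by (\ref{open}), and so $\delta\le r\le3\delta$. For $t\in V$ put
$$
\mu_t^i=\frac{f_i\cdot\mu_t}{\mu_t(f_i)},\qquad
\mu_t^0=\frac1r\Bigl(\mu_t-\sum_{i,j}p_{ij}\,\mu_t^i\Bigr),
$$
and define $\nu_t^j$, $\nu_t^0$ likewise. All these measures have total mass~$1$ and are continuous in~$t$.
They are also nonnegative. Indeed, (\ref{open}) gives
$\sum_j p_{ij}\le(1-\delta)\mu_s(f_i)\le\mu_t(f_i)$, whence
$\sum_{i,j}p_{ij}\mu_t^i\le f\cdot\mu_t\le\mu_t$, and the same applies to~$\nu_t$. Now set
\begin{equation}\label{formula}
\sigma_t=\sum_{i,j}p_{ij}\,\mu_t^i\otimes\nu_t^j+r\,\mu_t^0\otimes\nu_t^0 .
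\end{equation}
This measure belongs to $\Pi_t$ by the definition of $\mu_t^0$ and $\nu_t^0$, and it is continuous in $t$
by~(A).

{\it Step 3: the cost.}
The measure $\mu_t^i\otimes\nu_t^j$ is concentrated on the set $\{f_ig_j>0\}$. Using (\ref{osc}) first at $t$ and
then at~$s$, we obtain
\[
\sigma_t(h_t)\le\sum_{i,j}p_{ij}(c_{ij}+\delta)+r
\le\int\sum_{i,j}c_{ij}f_ig_j\,d\sigma+4\delta\le\sigma(h_s)+\varepsilon. \qedhere
\]
\end{proof}

\begin{remark}\label{prod}
\rm
The continuity of products in (A) follows from Step~1 alone. Apply that step to a continuous function
$h\colon X\times Y\to[0,1]$ independent of~$t$. By (\ref{osc}) we have
$0\le h-\sum_{i,j}c_{ij}f_ig_j\le\delta+1-fg$. So on $V$ the integral $(\mu_t\otimes\nu_t)(h)$ is within
$3\delta$ of the continuous function $\sum_{i,j}c_{ij}\mu_t(f_i)\nu_t(g_j)$, and $\delta$ is arbitrarily small.
\end{remark}

\begin{theorem}\label{main}
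For every admissible family the function $t\mapsto K_{h_t}(\mu_t,\nu_t)$ is continuous.
If $T$ is paracompact and Hausdorff, for example metrizable, then for every $\varepsilon>0$ there are
$\varepsilon$-optimal plans $\sigma_t^\varepsilon\in\Pi(\mu_t,\nu_t)$ for the cost functions $h_t$
that depend continuously on~$t$.
\end{theorem}
\begin{proof}
For $w\in T$ let $V_w$ be the neighborhood given by Proposition~\ref{key} for~$\varepsilon/3$.
Taking the infimum over $\sigma\in\Pi_s$, we get $K(t)\le K(s)+\varepsilon/3$ for all $s,t\in V_w$.
Since $s$ and $t$ can be interchanged, $K$ is continuous.

Next, apply the proposition with $s=w$ to an $\varepsilon/3$-optimal plan. This gives plans
$\pi_t^w\in\Pi_t$, continuous in $t\in V_w$, with
$$
\pi_t^w(h_t)\le K(w)+2\varepsilon/3\le K(t)+\varepsilon .
$$
Take a locally finite continuous partition of unity $\{\theta_w\}$ on $T$ with
${\rm supp}\,\theta_w\subset V_w$ and set
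$$
\sigma_t^\varepsilon=\sum_w\theta_w(t)\,\pi_t^w .
$$
Each term, extended by zero outside $V_w$, is continuous on~$T$, hence so is the locally finite sum.
A convex combination of $\varepsilon$-optimal plans is an $\varepsilon$-optimal plan.
\end{proof}

If $\mu_t$ and $\nu_t$ are merely sequentially continuous, we can apply the theorem to the parameter space
$\mathbb{N}\cup\{\infty\}$ along each convergent sequence. This gives \cite[Corollary~3.6]{BP} without the
Prohorov property assumed there.

The next statement is \cite[Theorem~3.4]{BP}. It requires a short reduction, because the limit cost
function need only be continuous on compact sets and has no prescribed majorant.

\begin{theorem}\label{seq}
Let uniformly tight sequences $\mu_n\in\mathcal{P}_r(X)$ and $\nu_n\in\mathcal{P}_r(Y)$ have weak limits
$\mu_\infty\in\mathcal{P}_r(X)$ and $\nu_\infty\in\mathcal{P}_r(Y)$. Let $h_n\ge0$ be continuous functions on
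$X\times Y$ tending to $h_\infty$ uniformly on compact sets, and let {\rm(\ref{ui})} hold for the
indices $n\in\mathbb{N}$. Then
$$
K_{h_n}(\mu_n,\nu_n)\to K_{h_\infty}(\mu_\infty,\nu_\infty).
$$
\end{theorem}
\begin{proof}
Suppose first that the functions $h_n$ have a common bound, say $h_n\le1$. Given $\varepsilon>0$, uniform tightness
provides a product $S$ of two compact sets such that $\pi(S)\ge1-\varepsilon$ for all $\pi\in\Pi_n$ and all
$n\le\infty$. Fix $m\in\mathbb{N}$ with $|h_n-h_m|\le\varepsilon$ on $S$ for $m\le n\le\infty$. Then
$$
|K(n)-K_{h_m}(\mu_n,\nu_n)|\le2\varepsilon,\qquad m\le n\le\infty .
$$
By Theorem~\ref{main} for the single cost function $h_m$, we have
$K_{h_m}(\mu_n,\nu_n)\to K_{h_m}(\mu_\infty,\nu_\infty)$. Thus $\limsup_n|K(n)-K(\infty)|\le4\varepsilon$,
which settles the bounded case.

In general, define $\omega(R)$ by (\ref{tail}) with the supremum over finite~$n$. For $N>0$ put
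$u_n=\min((h_n-R)^+,N)$. The bounded case shows that for every $\pi\in\Pi_\infty$
$$
N-\pi(u_\infty)\ge K_{N-u_\infty}(\mu_\infty,\nu_\infty)
=\lim_{n\to\infty}K_{N-u_n}(\mu_n,\nu_n)\ge N-\omega(R).
$$
Letting $N\to\infty$, we get $\pi((h_\infty-R)^+)\le\omega(R)$. Therefore replacing $h_n$ by
$\min(h_n,R)$ changes $K(n)$ by at most $\omega(R)$ for every $n\le\infty$. It remains to apply the bounded
case and let $R\to\infty$.
\end{proof}

Convergence of plans follows from convergence of costs by the usual device of perturbing the
objective. This recovers \cite[Corollary~3.5]{BP} and the last assertion of \cite[Theorem~3.7]{BP}.

\begin{corollary}\label{uniq}
Consider either an admissible family and a point $w\in T$, or the situation of Theorem~{\rm\ref{seq}} with
$T=\mathbb{N}\cup\{\infty\}$ and $w=\infty$. Let $\sigma_t\in\Pi_t$ be optimal for~$h_t$. If the optimal plan
at $w$ is unique, then $\sigma_t\to\sigma_w$ weakly as $t\to w$.
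\end{corollary}
\begin{proof}
The functionals $\pi\mapsto\pi(\min(h_w,R))$ are continuous on~$\Pi_w$. In the second situation this holds
because they are uniform limits of the functionals $\pi\mapsto\pi(\min(h_n,R))$ on the uniformly tight
set~$\Pi_w$. Hence their supremum $\pi\mapsto\pi(h_w)$ is lower semicontinuous.

Let $\varphi\colon X\times Y\to[0,1]$ be continuous and let $\gamma<\sigma_w(\varphi)$. The compact set
$C=\{\pi\in\Pi_w\colon\pi(\varphi)\le\gamma\}$ contains no optimal plan, so for some $\rho>0$ we have
$\pi(h_w)\ge K(w)+\rho$ on~$C$. Consequently $\pi(h_w+\rho\varphi)\ge K(w)+\rho\gamma$ both on $C$ and on
$\Pi_w\backslash C$. Applying Theorem~\ref{main} or Theorem~\ref{seq} to $h_t$ and to $h_t+\rho\varphi$,
we obtain
$$
\liminf_{t\to w}\rho\,\sigma_t(\varphi)\ge
\lim_{t\to w}\bigl[K_{h_t+\rho\varphi}(\mu_t,\nu_t)-K(t)\bigr]\ge\rho\gamma .
$$
Thus $\liminf_{t\to w}\sigma_t(\varphi)\ge\sigma_w(\varphi)$. The same inequality for $1-\varphi$
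completes the proof.
\end{proof}

We conclude with the Hausdorff estimate. For functions $\alpha_i$ on $X_i^2$, let
$\alpha_1\oplus\cdots\oplus\alpha_n$ denote the function $(x,x')\mapsto\sum_i\alpha_i(x_i,x_i')$.
For a continuous pseudometric $\alpha$, let $d_{K,\alpha}(\mu,\nu)$ be the supremum of $\mu(f)-\nu(f)$ over
bounded functions $f$ that are $1$-Lipschitz for~$\alpha$. (For measures with finite first moments,
boundedness is immaterial by truncation.) As in \cite{BP}, the passage from $K_\alpha$ to $d_{K,\alpha}$ uses
the classical identity $K_\alpha=d_{K,\alpha}$. In the present generality it follows from the duality theorem
\cite{Ed}, which states that $K_\alpha(\mu,\nu)$ is the supremum of $\mu(\varphi)-\nu(\psi)$ over bounded continuous
functions with $\varphi(x)-\psi(x')\le\alpha(x,x')$. Indeed, the $1$-Lipschitz function
$f(x)=\inf_{x'}[\alpha(x,x')+\psi(x')]$ lies between $\varphi$ and~$\psi$.

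\begin{theorem}\label{haus}
Let $\mu_i,\nu_i\in\mathcal{P}_r(X_i)$, let $\alpha_i\ge0$ be continuous functions on~$X_i^2$,
$i=1,\ldots,n$, and let $\alpha=\alpha_1\oplus\cdots\oplus\alpha_n$. For every
$\sigma\in\Pi(\mu_1,\ldots,\mu_n)$ there is $\pi\in\Pi(\nu_1,\ldots,\nu_n)$ with
$$
K_\alpha(\sigma,\pi)\le\sum_{i=1}^n K_{\alpha_i}(\mu_i,\nu_i).
$$
If the $\alpha_i$ are pseudometrics, then $\sum_i d_{K,\alpha_i}(\mu_i,\nu_i)$ bounds both
$d_{K,\alpha}(\sigma,\pi)$ and the Hausdorff distance generated by $d_{K,\alpha}$ between the two sets of plans.
\end{theorem}
\begin{proof}
Let $\eta_i\in\Pi(\mu_i,\nu_i)$ be optimal for~$\alpha_i$. If $\mu_i(A)>0$, denote by $\eta_i^A$ the
normalized restriction of $\eta_i$ to $A\times X_i$. For a collection $P=(P_1,\ldots,P_n)$ of finite Borel
partitions of the spaces $X_i$, put
$$
\lambda_P=\sum_{A_1\in P_1,\ldots,A_n\in P_n}\sigma(A_1\times\cdots\times A_n)\,
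\eta_1^{A_1}\otimes\cdots\otimes\eta_n^{A_n},
$$
omitting the terms of zero weight. The marginal of $\lambda_P$ on $X_i^2$ is
$\sum_{A}\mu_i(A)\eta_i^A=\eta_i$. By (B), the net $\{\lambda_P\}$, directed by refinement, has a cluster
point $\lambda\in\Pi(\eta_1,\ldots,\eta_n)$.

Write the points of $\prod_i X_i^2$ as $(x,x')$. The projection of $\lambda_P$ to the variable $x$ agrees with
$\sigma$ on all cells $A_1\times\cdots\times A_n$. If $u(x)=u_1(x_1)\cdots u_n(x_n)$ with bounded
continuous~$u_i$, then the largest oscillation of $u$ on a cell tends to zero along the net, so
$\lambda(u)=\sigma(u)$. Such functions determine a Radon measure, hence $\lambda$ has $x$-projection~$\sigma$.
Its $x'$-projection $\pi$ belongs to $\Pi(\nu_1,\ldots,\nu_n)$, and
$$
K_\alpha(\sigma,\pi)\le\lambda(\alpha)=\sum_i\eta_i(\alpha_i)=\sum_i K_{\alpha_i}(\mu_i,\nu_i).
$$
The last assertion follows from the duality identity and the symmetry between the two sets of plans.
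\end{proof}

For two marginals, the second of which is a fixed measure $\nu$, and for $\alpha_2$ vanishing on the diagonal, we have
$K_{\alpha_2}(\nu,\nu)=0$. This gives the remaining assertion of \cite[Theorem~3.1]{BP}.

\end{document}
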